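# Variational Inequalities for M-Quasi-Monotone Maps and the Size of the Continuum

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kang and Lee solved a generalized Stampacchia variational inequality for hemicontinuous $M$-quasi-monotone maps. We determine when their conclusion survives a few discontinuities. Let $K$ be a weakly compact convex set of dimension $n\ge1$ in a Banach space. The problem is solvable for every $M$-quasi-monotone map on $K$ whose tangential component has finitely many discontinuities on each segment if and only if $n$ is finite and $2^{\aleph_0}\ge\aleph_{n-1}$. For tangential components of bounded variation, the exact condition is that $n$ be finite and $2^{\aleph_0}\ge\aleph_n$. Thus the first existence statement in dimension three, and the second in the plane, are each equivalent to the negation of the continuum hypothesis.

**Keywords**—$M$-quasi-monotone map, Variational inequality problem, KKM-Fan theorem, Continuum hypothesis, Free sets.

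## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $X$ is a real Banach space, $K\subset X$ is a weakly compact convex set whose affine hull has dimension $n\in\{1,2,\dots,\infty\}$, and $T:K\to X^*$ is a map. We work in ZFC and write $\mathfrak c=2^{\aleph_0}$. We study the following problem of Kang and Lee [1], with their kernel $\eta(x,y)$ equal to $x-y$:

(GSVIP) find $y\in K$ such that, for every $x\in K\setminus\{y\}$, some $u\in(x,y]$ satisfies
$$\langle T(u),x-u\rangle\ge0 .$$

Requiring $u=y$ gives the usual Stampacchia problem. Hadjisavvas and Schaible [2] solved that problem for hemicontinuous quasi-monotone maps on sets with inner points, and Luc [3] extended their work. Aussel and Hadjisavvas [4] removed the inner points and weakened hemicontinuity to upper sign-continuity. Their argument gives, for every quasi-monotone $T$, a point $y$ with $\langle T(u),u-y\rangle\ge0$ for all $u\in K$ near $y$. Such a point solves (GSVIP), so for quasi-monotone maps this problem needs no continuity at all.

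In [1], (GSVIP) is solved for the wider class of $M$-quasi-monotone maps, assuming hemicontinuity and inner points. The proof uses continuity to show that the map is in fact quasi-monotone. Only the tangential component of $T$ along segments matters for this step (see Proposition 2.1). Hence, by [4], (GSVIP) is solvable for every $K$ and every $M$-quasi-monotone map whose tangential components are continuous. It is natural to ask whether a few discontinuities can be allowed, since both (GSVIP) and $M$-quasimonotonicity are designed to tolerate exceptional points.

In this paper, we answer this question for every $K$. The exact conditions for (GSVIP) to be solvable for all $M$-quasi-monotone maps in a given class are as follows (Theorem 3.7).

| Tangential component on each segment | Necessary and sufficient condition |
|---|---|
| finitely many discontinuities | $n<\infty$ and $\mathfrak c\ge\aleph_{n-1}$ |
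| bounded variation | $n<\infty$ and $\mathfrak c\ge\aleph_{n}$ |
| countably many discontinuities | $n<\infty$ and $\mathfrak c\ge\aleph_{n}$ |

These hypotheses concern only the tangential component. We do not claim that our counterexamples have the same regularity as $X^*$-valued maps.

The closest set-theoretic results are the partition theorems of Sierpiński [5], Kuratowski [6], and Erdős, Jackson and Mauldin [7], and the theorems on clouds of Komjáth [8] and Schmerl [9]. They do not give our thresholds directly. In the existence proof, Kuratowski's theorem loses one aleph, which we recover by combining $M$-quasimonotonicity with a coding idea of Gillibert and Wehrung [10]. For the counterexamples we use Davies' decomposition [11,12]. The additional difficulty there is to make a segment of strict descent start at every point.

**Definition 1.1.** (See [1].) $T$ is *$M$-quasi-monotone* if, for all distinct $x,y\in K$ and all $\varepsilon\in(0,1]$, there is $u\in[\varepsilon x+(1-\varepsilon)y,\,y]$ for which
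$$\langle T(u),x-u\rangle>0\ \Longrightarrow\ \langle T(x),x-u\rangle\ge0. \tag{1.1}$$

This is the form used in the proof of [1, Proposition 2.3]. Admitting $\varepsilon=0$ would force $u=y$, which is ordinary quasimonotonicity.

**Definition 1.2.** A *line* is an affine line $\ell$ meeting $K$ in more than one point. The closed segment $\ell\cap K$ is its *chord*. A direction vector $d_\ell$ orders the chord, and the *trace* of $T$ on $\ell$ is the tangential component
$$g_\ell(u)=\langle T(u),d_\ell\rangle,\qquad u\in\ell\cap K .$$

The regularity of $g_\ell$ does not depend on the choice of $d_\ell$. All traces of a hemicontinuous map are continuous.

**Example 1.1.** On $K=[0,1]$, put $T(0)=1$, $T(1)=-1$, and $T=0$ elsewhere. Then (1.1) holds at every $u\in(0,1)$, so $T$ is $M$-quasi-monotone. It is not quasi-monotone. Thus two discontinuities already prevent the reduction used in [1].

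## 2. EXISTENCE OF SOLUTIONS IN FINITE DIMENSIONS

In this section, we show that an unsolvable problem gives rise to a simplex on which the traces have too many discontinuities.

**PROPOSITION 2.1.** *Let $T$ be $M$-quasi-monotone, and let $x,z\in K$ satisfy $\langle T(x),z-x\rangle>0$. If the trace on the line through $x$ and $z$ is continuous at $z$, then $\langle T(z),z-x\rangle\ge0$.*

PROOF. The conclusion of (1.1) is false for every $u\in(x,z]$. Hence there are points $u\in(x,z]$ arbitrarily close to $z$ with $\langle T(u),x-z\rangle\le0$. Pass to the limit. ∎

We use the KKM-Fan theorem in the following form.

**THEOREM 2.2.** (See [13].) *Let $F(u)$, $u\in K$, be weakly closed subsets of $K$. If $\operatorname{co}N\subset\bigcup_{u\in N}F(u)$ for every finite $N\subset K$, then $\bigcap_{u\in K}F(u)\ne\emptyset$.*

The next proof starts from the same alternative as [4], namely whether or not the KKM condition holds.

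**PROPOSITION 2.3.** *Suppose that $n<\infty$ and that (GSVIP) has no solution. Then there are a $k$-simplex $\Sigma=\operatorname{co}\{x_0,\dots,x_k\}\subset K$, with $1\le k\le n$, and a nonempty relatively open subset $V$ of its relative interior such that, for every $z\in V$,*

(a) *$\langle T(x_i),z-x_i\rangle>0$ for $i=0,\dots,k$;*

(b) *the numbers $\langle T(z),z-x_i\rangle$, $i=0,\dots,k$, are not all zero.*

PROOF. For each $z\in K$, there is $x\ne z$ in $K$ with $\langle T(u),x-u\rangle<0$ for all $u\in(x,z]$. Any $u\in(x,z)$ then satisfies
$$\langle T(z),u-z\rangle<0,\qquad \langle T(u),z-u\rangle>0. \tag{2.1}$$
So the relatively open sets $O(u)=\{z\in K:\langle T(u),z-u\rangle>0\}$ cover $K$. By Theorem 2.2, applied to their complements, there is a finite set $N\subset K$ with
$$\operatorname{co}N\cap\bigcap_{u\in N}O(u)\ne\emptyset. \tag{2.2}$$
Choose such an $N$ whose affine hull has the largest possible dimension $k$. Since $u\notin O(u)$, we have $k\ge1$.

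By Carathéodory's theorem, $\operatorname{co}N$ is a union of $k$-simplices with vertices in $N$. The open set $\bigcap_{u\in N}O(u)$ meets one of them, say $\Sigma$, and hence meets its relative interior. Let $V$ be the latter intersection. Then (a) holds.

Let $z\in V$, and take $u$ as in (2.1). The set $\{x_0,\dots,x_k,u\}$ satisfies (2.2), so by maximality $u$ lies in the affine hull of $\Sigma$. Thus $u-z$ is a linear combination of the vectors $z-x_i$, and the first inequality in (2.1) gives (b). ∎

The following selection principle adapts the product argument of [10, Section 4].

**PROPOSITION 2.4.** *Let $\alpha\in\{0,1\}$ and $k\ge1$, and let $J_0,\dots,J_k$ be sets of cardinality at least $\aleph_{\alpha+k-1}$. For $1\le i\le k$, suppose we are given sets*
$$\Phi_i\big((t_j)_{j\ne i}\big)\subset J_i,\qquad \Psi_i\big((t_j)_{j\ne0,i}\big)\subset J_0$$
*of cardinality less than $\aleph_\alpha$, depending on the indicated coordinates of $t\in J_0\times\dots\times J_k$. Then some $t$ satisfies $t_i\notin\Phi_i((t_j)_{j\ne i})$ and $t_0\notin\Psi_i((t_j)_{j\ne0,i})$ for all $i=1,\dots,k$.*

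PROOF. After shrinking the sets, we may assume that $|J_i|=\aleph_{\alpha+i-1}$ for $i\ge1$, and identify $J_0$ with $J_1\times\dots\times J_k$. Write $t_0=(b_1,\dots,b_k)$. We choose $b_i$ and then $t_i$, for $i=k,k-1,\dots,1$.

Suppose that $b_j,t_j$ have been chosen for $j>i$. Call any choice of $b_j,t_j\in J_j$ for $1\le j<i$ a *completion*. There is one completion if $i=1$, and there are $\aleph_{\alpha+i-2}$ completions if $i>1$. In either case, the union of the sets $\Psi_i$ over all completions has fewer than $|J_i|$ elements. Choose $b_i\in J_i$ different from the $i$th coordinate of each of these elements. The union of the sets $\Phi_i$ over all completions is now defined, and it also has fewer than $|J_i|$ elements. Choose $t_i\in J_i$ outside it.

The values chosen later form one of the completions considered at step $i$. So the resulting $t$ has the required properties. ∎

**THEOREM 2.5.** *Let $\alpha\in\{0,1\}$, $n<\infty$, and $\mathfrak c\ge\aleph_{\alpha+n-1}$. If $T$ is $M$-quasi-monotone and each of its traces has fewer than $\aleph_\alpha$ discontinuities, then (GSVIP) is solvable.*

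PROOF. Suppose not, and take $x_0,\dots,x_k$ and $V$ from Proposition 2.3. As in the study of clouds [9], we turn the lines through the $x_i$ into coordinate lines. Put
$$z(t)=\frac{\sum_{i=0}^k t_ix_i}{\sum_{i=0}^k t_i},\qquad h_i(t)=\langle T(z(t)),z(t)-x_i\rangle .$$
Choose open intervals $I_0,\dots,I_k\subset(0,\infty)$ such that $z(t)\in V$ on their product. There we have
$$\sum_{i=0}^k t_ih_i(t)=0,\qquad (h_0(t),\dots,h_k(t))\ne0. \tag{2.3}$$

When $t_i$ increases and the other coordinates are fixed, $z(t)$ moves strictly toward $x_i$ along a line. Call $t$ *$i$-regular* if the trace on this line is continuous at $z(t)$. With the other coordinates fixed, fewer than $\aleph_\alpha$ values of $t_i$ fail to give an $i$-regular point. By Propositions 2.1 and 2.3(a),
$$h_i(t)\ge0\quad\text{whenever } t \text{ is } i\text{-regular}. \tag{2.4}$$

For $1\le i\le k$, fix $s_i\in I_i$ and put $J_i=\{\tau\in I_i:\tau>s_i\}$. Put $J_0=I_0$. For $t\in J_0\times\dots\times J_k$, let $t^{i}$ be obtained from $t$ by replacing $t_i$ with $s_i$. Define the following sets for $1\le i\le k$.

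- $\Phi_i$ consists of the values of $t_i$ for which $t$, or some $t^{j}$ with $1\le j\le k$ and $j\ne i$, is not $i$-regular.
- $\Psi_i$ consists of the values of $t_0$ for which $t^{i}$ is not $0$-regular. This set does not depend on $t_i$.

Proposition 2.4 gives a point $t$ such that, for every $i=1,\dots,k$, the point $t$ is $i$-regular and $t^{i}$ is $j$-regular for all $j\in\{0,\dots,k\}\setminus\{i\}$.

Fix $i\ge1$. By (2.4), $h_j(t^{i})\ge0$ for $j\ne i$, so (2.3) forces $h_i(t^{i})<0$. Since $z(t)$ lies strictly between $z(t^{i})$ and $x_i$, this means that
$$\langle T(z(t^{i})),\,z(t)-z(t^{i})\rangle>0 .$$
Proposition 2.1 gives $\langle T(z(t)),z(t)-z(t^{i})\rangle\ge0$, that is, $h_i(t)\le0$. Together with (2.4), this yields $h_i(t)=0$.

Thus $h_1(t)=\dots=h_k(t)=0$, which contradicts (2.3). ∎

**Remark 2.1.** Let $n<\infty$ and let $T$ be $M$-quasi-monotone. In two cases, (GSVIP) is solvable without any assumption on $\mathfrak c$. Both follow because, by (2.3), the sets $\{h_i<0\}$ cover the box $I_0\times\dots\times I_k$.

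(i) Every trace has at most $r$ discontinuities, for a fixed integer $r$. By (2.4), the sets $\{h_i<0\}$ then contain at most $(k+1)rm^k$ points of a grid with $m$ values in each coordinate. This is less than $m^{k+1}$ for large $m$.

(ii) Each function $\langle T(\cdot),v\rangle$, $v\in X$, is Borel, and every trace has countably many discontinuities. The sets $\{h_i<0\}$ are then null, by (2.4) and Fubini's theorem.

**Remark 2.2.** Let $n<\infty$, and let $\eta:K\times K\to X$ be affine in its first variable with $\eta(x,y)=-\eta(y,x)$, as in [1, Theorem 2.6]. There is a map $S:K\to X^*$ with $\langle T(y),\eta(x,y)\rangle=\langle S(y),x-y\rangle$. Skew-symmetry gives $\langle T(x),\eta(x,y)\rangle=\langle S(x),x-y\rangle$. So the problem of [1] for an $M$-$\eta$-quasi-monotone $T$ is (GSVIP) for the $M$-quasi-monotone map $S$. Theorem 2.5 therefore covers these kernels, with its hypothesis imposed on the traces of $S$.

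## 3. M-QUASI-MONOTONE MAPS WITHOUT SOLUTIONS

In this section, we construct a counterexample on every $K$ not covered by Theorem 2.5. All the examples are verified by the following criterion.

**PROPOSITION 3.1.** *Suppose that the lines are oriented so that the following hold.*

(i) *Each chord $\ell\cap K$ has an initial interval $I_\ell$, possibly empty, on which $g_\ell\le0$. Moreover, $g_\ell$ has a zero in every nondegenerate subinterval of $(\ell\cap K)\setminus I_\ell$.*

(ii) *For each $p\in K$, there are a line $\ell\ni p$ and a point $x\in\ell\cap K$ after $p$ such that $g_\ell<0$ on $[p,x]$.*

*Then $T$ is $M$-quasi-monotone and (GSVIP) has no solution.*

PROOF. Let $x\ne y$ lie on a chord $\ell\cap K$. Suppose first that $x$ comes after $y$. Then (1.1) holds at every $u\in(x,y]$ with $g_\ell(u)\le0$. Take $u=y$ if $y\in I_\ell$, and a zero of $g_\ell$ close to $y$ otherwise.

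Suppose next that $x$ comes before $y$. Then (1.1) says that $g_\ell(u)<0$ implies $g_\ell(x)\le0$. Take $u=y$ if $x\in I_\ell$, and a zero of $g_\ell$ close to $y$ otherwise.

Finally, (ii) shows that no $p\in K$ solves (GSVIP). ∎

The next statement is Davies' decomposition [11]; see also [12, Theorem 3.1]. We include its short proof. Let $\varphi$ assign a finite subset of a set $U$ to each nonempty finite subset of $U$. Call $N\subset U$ *closed* if $\varphi(F)\subset N$ for every nonempty finite $F\subset N$.

**PROPOSITION 3.2.** *There is a well-ordered partition of $U$ into countable blocks such that the union of the blocks preceding any given block is a union of finitely many closed sets. If $|U|\le\aleph_m$ with $m$ finite, then $m$ closed sets suffice.*

PROOF. We prove this for every closed $M\subset U$, by induction on $\mu=|M|$. If $M$ is countable, use one block.

Otherwise, enumerate $M$ in type $\mu$, and let $M_\gamma$ be the closure of its first $\gamma$ elements, for $\gamma<\mu$. Then $|M_\gamma|<\mu$, and $M_{<\gamma}=\bigcup_{\beta<\gamma}M_\beta$ is closed. Partition $M_\gamma$ by the induction hypothesis and remove $M_{<\gamma}$ from each block. Order the nonempty sets so obtained first by $\gamma$, and then as in $M_\gamma$. The union of the blocks preceding a given one acquires just one extra closed set, namely $M_{<\gamma}$. ∎

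We take $U$ to consist of the points of $K$ and all lines, so that $|U|=|K|$. The closure rules will always include these two.

(C1) A closed set containing two distinct points contains the line through them.

(C2) A closed set containing two distinct lines that meet in $K$ contains their common point.

Enumerate each block in type at most $\omega$. This gives a well-ordering $\prec$ of $U$. If $p\in K$ is the $j$th element of its block, put $w(p)=2^{-j}$. Let $A(p)$ be the set of lines through $p$ that belong to blocks preceding the block of $p$. Let $B(p)$ be $A(p)$ together with the first line through $p$ in the block of $p$, if there is one.

**PROPOSITION 3.3.**

(a) *Each $A(p)$ is finite, and $|A(p)|\le m$ if $|K|\le\aleph_m$.*

(b) *Each line $\ell$ belongs to $B(p)$ for all but finitely many $p\in\ell\cap K$.*

PROOF. (a) The point $p$ belongs to none of the closed sets that make up the preceding blocks. By (C2), each of them contains at most one line through $p$.

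(b) By (C1), only finitely many points of $\ell$ lie in blocks preceding that of $\ell$. If $p\in\ell$ lies in a later block, then $\ell\in A(p)$. If it lies in the same block, then $\ell\in B(p)$ unless $p$ is on one of the finitely many lines preceding $\ell$ in that block. ∎

We shall use the following observation. Suppose that, outside a finite set, $g_\ell$ agrees with a step function except at points $p$ in the block of $\ell$, where the difference is at most $w(p)\|d_\ell\|$. Then $g_\ell$ has bounded variation, since the differences are absolutely summable.

**THEOREM 3.4.** *If $n=2$ and $\mathfrak c=\aleph_1$, there is an $M$-quasi-monotone map on $K$, with all traces of bounded variation, for which (GSVIP) has no solution.*

PROOF. Choose affinely independent extreme points $a_1,a_2,a_3$ of $K$, with indices taken modulo $3$. Let $K_i$ be the part of $K$ where the $i$th barycentric coordinate is negative. On $K_i$ the other two coordinates are positive, since otherwise one of the vertices would not be extreme. Hence $K$ is partitioned into the following oriented intervals:

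- the sides $[a_i,a_{i+1})$, oriented toward $a_{i+1}$;
- the intervals $(a_1,e)$ with $e\in(a_2,a_3)$, oriented toward $e$;
- the nonempty intersections of $K_i$ with lines through $a_{i+1}$, oriented toward $a_{i+1}$.

None of these intervals has a last point, and different intervals lie on different lines. Each is an initial interval of its chord, provided that we add $a_1$ to those of the second kind.

Let $D_\ell$ be the interval carried by $\ell$, and orient $\ell$ accordingly. If $\ell$ carries no interval, put $D_\ell=\emptyset$ and orient it arbitrarily. Let $\delta(p)$ be the line with $p\in D_{\delta(p)}$.

Use the rules (C1) and (C2), so that $|A(p)|\le1$ and $|B(p)|\le2$. Choose $T(a_1)$ negative at both $a_2-a_1$ and $a_3-a_1$. For $p\ne a_1$, proceed as follows.

- If $\delta(p)\in B(p)$, choose $T(p)$ equal to $-1$ at $d_{\delta(p)}$ and zero at the direction of the other member of $B(p)$, if any.
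- Otherwise, choose $T(p)$ of norm $w(p)$, negative at $d_{\delta(p)}$ and zero at the direction of the member of $A(p)$, if any.

These choices are possible by the Hahn–Banach theorem, because distinct lines through $p$ have independent directions.

Put $I_\ell=[a_1,e)$ if $D_\ell=(a_1,e)$, and $I_\ell=D_\ell$ otherwise. Then $g_\ell<0$ on $I_\ell$, which gives Proposition 3.1(ii).

All but finitely many $p\in\ell\cap K$ satisfy $p\ne a_1$ and $\ell\in B(p)$. For such a point, $g_\ell(p)=-1$ if $p\in D_\ell$. If $p\notin D_\ell$, then either $g_\ell(p)=0$, or $p$ lies in the block of $\ell$ and $\|T(p)\|=w(p)$. So $g_\ell$ has bounded variation, and it vanishes at all but countably many points outside $I_\ell$. Proposition 3.1 applies. ∎

In higher dimensions, we choose the lines of descent from a family in general position. We say that a line *meets $\ell_1,\dots,\ell_r$ separately* if it contains distinct points $q_1\in\ell_1,\dots,q_r\in\ell_r$.

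**PROPOSITION 3.5.** *Let $n\ge3$. There are a well-ordering $<$ of $K$ and pairwise distinct lines $\delta_j(p)$, for $p\in K$ and positive integers $j\le n$, with the properties below. We call $\delta_j(p)$ a marked line with base $p$.*

(a) *The line $\delta_j(p)$ passes through $p$ and is oriented from $p$ toward another point of $K$. For fixed $p$, the directions of these lines are linearly independent.*

(b) *Each $q\in K$ lies on at most one marked line whose base is not $q$. If there is such a line, its base $p$ satisfies $p<q$.*

(c) *At most nine marked lines meet three given lines separately.*

(d) *At most two lines meet thirteen given distinct marked lines separately.*

PROOF. By a *quadric* we mean the zero set of a nonzero polynomial of degree at most two on a three-dimensional affine subspace of $X$. For each nonempty finite set $F$ of lines whose union lies in a quadric, fix one such quadric $Q(F)$.

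Well-order $K$ in type $\kappa=|K|$, and treat the pairs $(p,j)$ in lexicographic order. Let $\delta_j(p)$ join $p$ to a point $x\in K$ outside all of the following sets:

1. the affine hull of $p$ and the lines $\delta_i(p)$, $i<j$;
2. the affine hull of $p$ and $\delta$, for each line $\delta$ already marked;
3. the line through $p$ and $q$, for each $q<p$;
4. each quadric $Q(F)$ for which $F$ consists of lines already marked.

We check that $x$ exists. There are fewer than $\kappa$ sets to avoid. Each is a quadric or an affine subspace of dimension less than $r=\max(3,j)\le n$. If $\kappa>\mathfrak c$, their union has cardinality less than $\kappa$.

If $\kappa=\mathfrak c$, take an $r$-simplex in $K$ and affine coordinates in which it contains $[0,1]^r$. Consider the curve
$$(s,s^3,s^9,\dots,s^{3^{r-1}}),\qquad 0\le s\le1 .$$
Distinct monomials of degree at most two restrict to distinct powers of $s$. Each set to be avoided meets the affine hull of the simplex inside the zero set of a nonzero polynomial of degree at most two. It therefore meets the curve in a finite set. Fewer than $\mathfrak c$ finite sets cannot cover the curve, so $x$ exists.

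Condition 1 gives (a). By condition 2, a new marked line differs from all earlier ones and can meet them only at its own base. With condition 3, this gives (b).

We claim that a quadric contains at most nine marked lines. Suppose that $\delta^1,\dots,\delta^m$, listed in order of construction, lie on a quadric in a three-dimensional affine subspace $H$. Let $W_i$ be the space of polynomials of degree at most two on $H$ that vanish on $\delta^1,\dots,\delta^i$. Then $\dim W_0=10$, $W_1\ne W_0$, and $W_m\ne\{0\}$.

For $1\le i<m$, the line $\delta^{i+1}$ contains a point $x$ outside $Q=Q(\{\delta^1,\dots,\delta^i\})$. Some polynomial of degree at most two on $X$ vanishes on $Q$ but not at $x$. Indeed, if $x$ is outside the ambient subspace of $Q$, use an affine function, and otherwise extend the defining polynomial of $Q$. The restriction of this polynomial to $H$ belongs to $W_i\setminus W_{i+1}$. So the spaces $W_i$ decrease strictly, and $m\le9$.

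To prove (c), let $\ell_1,\ell_2,\ell_3$ be lines, and take a three-dimensional affine subspace $H\supset\ell_1\cup\ell_2$. Vanishing on $\ell_1$, $\ell_2$ and $\ell_3\cap H$ imposes at most nine linear conditions on polynomials of degree at most two. Hence these three sets lie on a quadric in $H$. A line meeting $\ell_1,\ell_2,\ell_3$ separately lies in $H$ and has three points on this quadric, so it is contained in the quadric. The claim gives (c).

To prove (d), suppose that three distinct lines $\ell_1,\ell_2,\ell_3$ each meet $\delta^1,\dots,\delta^{13}$ separately, at points $q_{ai}\in\ell_a\cap\delta^i$. For $a\ne b$, the equality $q_{ai}=q_{bi}$ holds for at most one $i$. So at least ten of the $\delta^i$ meet $\ell_1,\ell_2,\ell_3$ separately, contrary to (c). ∎

**THEOREM 3.6.** *Let $n\ge3$. In each of the following cases, there is an $M$-quasi-monotone map $T$ on $K$, with $\|T(p)\|\le1$ for all $p$, for which (GSVIP) has no solution.*

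(a) *If $n=\infty$, or if $n<\infty$ and $\mathfrak c\le\aleph_{n-2}$, every trace of $T$ can be made constant outside a finite set.*

(b) *If $n<\infty$ and $\mathfrak c\le\aleph_{n-1}$, every trace of $T$ can be made of bounded variation.*

PROOF. Fix marked lines as in Proposition 3.5, and orient the other lines arbitrarily. Add two closure rules to (C1) and (C2).

(C3) A closed set containing three lines contains every marked line that meets them separately.

(C4) A closed set containing thirteen distinct marked lines contains every line that meets them separately.

By Proposition 3.5(c),(d), each rule assigns a finite set to a finite set. So Propositions 3.2 and 3.3 apply.

The marked line through $p$ whose base is not $p$, if it exists, is the *parent* of $p$. We say that $p$ is *attached* to its parent if the parent is the $\prec$-first line through $p$. We need two facts. In both we use that the $\prec$-predecessors of a line $\ell$ are covered by a finite set and finitely many closed sets not containing $\ell$.

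(F1) *All but finitely many points of a marked chord $\delta\cap K$ are attached to $\delta$.*

Indeed, a point of $\delta\cap K$ other than the base has parent $\delta$. It fails to be attached only if it lies on a line preceding $\delta$. By (C3), the lines in a closed set not containing $\delta$ meet $\delta$ in at most two points altogether. Each of the finitely many remaining lines meets $\delta$ at most once.

(F2) *Only finitely many points of a line $\ell$ are attached to lines other than $\ell$.*

Indeed, the parents of these points are distinct and precede $\ell$. By (C4), a closed set not containing $\ell$ contains at most twelve of them.

If $p$ is attached, let $C(p)$ consist of its parent alone. Otherwise, put $C(p)=B(p)$ in case (a), and $C(p)=A(p)$ in case (b). Let $L(p)$ be the linear span of the directions of the lines in $C(p)$. Since $|K|=\mathfrak c$ when $n<\infty$, Proposition 3.3(a) shows that $L(p)$ has finite dimension less than $n$.

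For each marked line $\delta$, fix $\xi_\delta\in X^*$ of norm one with $\langle\xi_\delta,d_\delta\rangle<0$. We define $T(p)$ by recursion along the order $<$ of Proposition 3.5, and declare certain marked lines *active* as we go. A line can be activated only when its base is treated. Hence, on reaching $p$, we already know whether its parent is active. Say that $p$ is *led* if it has an active parent $\delta$ and is not the last point of $\delta\cap K$. There are three rules.

(R1) If $p$ is led and attached to $\delta$, put $T(p)=\xi_\delta$.

(R2) If $p$ is led and its parent $\delta$ satisfies $d_\delta\notin L(p)$, choose $T(p)$ of norm $w(p)$, zero on $L(p)$ and negative at $d_\delta$.

(R3) In all other cases, choose $j$ such that the direction of $\delta_j(p)$ is not in $L(p)$, and activate $\delta_j(p)$. Choose $T(p)$ of norm $w(p)$, zero on $L(p)$ and negative at this direction.

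The cases (R1) and (R2) are disjoint. The index $j$ in (R3) exists by Proposition 3.5(a), and the functionals exist by the Hahn–Banach theorem.

Let $\delta$ be active, and let $I_\delta$ be its chord without the last point. The trace $g_\delta$ is negative at the base. Every other $p\in I_\delta$ is led and has parent $\delta$. Under (R1) or (R2), we have $g_\delta(p)<0$. Under (R3), we have $d_\delta\in L(p)$, so $g_\delta(p)=0$. Thus $g_\delta\le0$ on $I_\delta$. By (F1) and (R1), $g_\delta$ equals the negative constant $\langle\xi_\delta,d_\delta\rangle$ outside a finite set.

Now let $\ell$ be any line that is not active, and put $I_\ell=\emptyset$. By Proposition 3.3(b) and (F2), all but finitely many $p\in\ell\cap K$ satisfy $\ell\in B(p)$ and are not attached to any other line. Such a point is not treated by (R1), so $T(p)$ vanishes on $L(p)$ and has norm $w(p)$.

- In case (a), we have $\ell\in C(p)$, and therefore $g_\ell(p)=0$.
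- In case (b), either $\ell\in C(p)$ and $g_\ell(p)=0$, or $p$ lies in the block of $\ell$ and $|g_\ell(p)|\le w(p)\|d_\ell\|$.

This proves the asserted regularity of the traces, as well as Proposition 3.1(i).

Finally, each of the three rules provides an active line $\delta$ with $p\in I_\delta$ and $g_\delta(p)<0$. Since $g_\delta$ is negative outside a finite set, it is negative on a nondegenerate segment starting at $p$ in the direction $d_\delta$. So Proposition 3.1(ii) holds too. ∎

Combining the two sections, we obtain our main result.

**THEOREM 3.7.** *Let $K$ be a weakly compact convex subset of a real Banach space, of dimension $n\in\{1,2,\dots,\infty\}$.*

(a) *(GSVIP) is solvable for every $M$-quasi-monotone map on $K$ whose traces each have finitely many discontinuities if and only if $n<\infty$ and $\mathfrak c\ge\aleph_{n-1}$.*

(b) *(GSVIP) is solvable for every $M$-quasi-monotone map on $K$ whose traces have bounded variation if and only if $n<\infty$ and $\mathfrak c\ge\aleph_n$. The same holds for traces with countably many discontinuities.*

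PROOF. A function of bounded variation has countably many discontinuities. Sufficiency is therefore Theorem 2.5, with $\alpha=0$ for (a) and $\alpha=1$ for (b).

If $n=\infty$, Theorem 3.6(a) gives a counterexample in all the classes considered. Let $n<\infty$. If $\mathfrak c<\aleph_{n-1}$, then $n\ge3$ and $\mathfrak c\le\aleph_{n-2}$, so Theorem 3.6(a) applies. If $\mathfrak c<\aleph_n$, then $n\ge2$ and $\mathfrak c\le\aleph_{n-1}$, so Theorem 3.4 or Theorem 3.6(b) applies. ∎

**Remark 3.1.** The conditions in Theorem 3.7 depend on $K$ only through its dimension. In particular, the inner points assumed in [1] do not help. In infinite dimensions, the counterexamples require nothing beyond ZFC and exist, for instance, on the closed unit ball of $\ell_2$.

Specializing to dimensions two and three gives the following.

**COROLLARY 3.8.** *The following statements are equivalent.*

(i) *The continuum hypothesis is false.*

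(ii) *On the closed unit disk, (GSVIP) is solvable for every $M$-quasi-monotone map whose traces have bounded variation.*

(iii) *On the closed unit ball of $\mathbb R^3$, (GSVIP) is solvable for every $M$-quasi-monotone map whose traces each have finitely many discontinuities.*

If ZFC is consistent, then so is ZFC together with $\mathfrak c=\aleph_m$, for each integer $m\ge1$ [14]. Hence the existence statement in Theorem 3.7(a) is independent of ZFC in every finite dimension $n\ge3$, and that in Theorem 3.7(b) is independent of ZFC in every finite dimension $n\ge2$.
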